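\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tp}{\mathcal{T}_\text{pool}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Price of Pessimism in Conformal Prediction\\ with Partially Labeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When labels are only known to lie in candidate sets of size at most $m$, the standard route to distribution-free coverage is pessimistic: one covers the entire candidate set. We show that this can waste a factor of order $\ln m$ in data, and no more. Suppose that some predictor is valid at error level $\alpha$ for all i.i.d.\ data and, from $n$ examples, returns a vanishing fraction of the labels. As $m\to\infty$, the best pessimistic predictor with error level $\epsilon$ and $\rho n\ln m$ examples returns, in the worst case, exactly the fraction $(1-\epsilon/\min\{1,\alpha e^{1/\rho}\})_+$. The lower bound rests on a variant of pooled calibration that is valid without any assumption on how the candidate sets arise. A gap exists already for $m=2$: with equal sample sizes and $90\%$ coverage, this variant can return a vanishing fraction of the labels while every pessimistic predictor returns at least $47\%$.
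\end{abstract}

\section{Introduction}

Conformal prediction (CP) turns a fitted model into a set-valued predictor that covers the true label with a prescribed probability, whatever the distribution of the data \citep{vovk2005}. Since coverage is guaranteed, such predictors are compared by their efficiency, that is, by how small their sets are for a given amount of data.

In partial label learning (PLL), each label is hidden in a set of candidates \citep{cour2011}. \citet{javanmardi2023} extend CP to this setting. Their pessimistic rule keeps the largest nonconformity score in each candidate set and is always valid. They also propose to pool or average the scores of all candidates, but their guarantees for these rules need conditions on the hidden labels. The pessimistic sets in their experiments often contain almost all labels, and they ask whether efficiency can be improved.

Existing theory suggests that little can be done without further assumptions. \citet{cauchois2022} show that a valid predictor with a deterministic large-sample limit must, in that limit, cover the whole candidate set. They note that validity does not imply this in general, but their example, which includes labels independently at random, saves nothing in expected size. Covering a whole set-valued outcome is also the approach of \citet{liu2025} for intervals and of \citet{gollapudi2026} for subgraphs. Other work takes a distribution over plausible labels as given \citep{stutz2023}, or uses CP to prune candidates during training \citep{fuchs2025}. To our knowledge, it was not known whether an assumption-free method can be substantially more efficient than all methods that cover the candidate set.

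We show that it can, and we determine by how much. For error levels $\alpha,\epsilon\in(0,1)$ and $\rho>0$, let
\begin{equation}\label{eq:phi}
\Phi(\rho):=\Big(1-\frac{\epsilon}{\min\{1,\alpha e^{1/\rho}\}}\Big)_+ ,
\end{equation}
and let the maximal size $m$ of the candidate sets tend to infinity. Suppose that some predictor of level $\alpha$ returns a vanishing fraction of the labels from $n$ examples. Then the pessimistic rule of level $\epsilon$, with a suitable classifier and $\rho n\ln m$ examples, returns a fraction of at most $\Phi(\rho)+o(1)$ (Theorem~\ref{thm:upper}). Conversely, there are problems of this kind on which no method that covers the candidate set does better (Theorem~\ref{thm:lower}). The predictor that wins on these problems pools the candidates and checks from the data that pooling is safe.

\section{Background}

\subsection{Partial Label Learning}

Let $\X$ be the instance space and $\Y=\{1,\dots,K\}$ the label space. Data are triples $(x,y,S)$ with $y\in S\subseteq\Y$, of which only the \emph{example} $(x,S)$ is observed. We write $Q$ for the law of an example and call $Q$ \emph{$m$-bounded} if $|S|\le m$ almost surely. Unless stated otherwise, triples are i.i.d., and all maps are measurable.

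A \emph{predictor} $\T$ maps a sample $\Obs$ of $n\ge1$ examples, an instance $x$, and an independent random seed to a set $\T(\Obs,x)\subseteq\Y$. Its \emph{relative size} is
\[
s_Q(\T):=\E|\T(\Obs,x_{new})|/K .
\]
We call $\T$
\begin{itemize}
\item \emph{valid} at level $\epsilon$ if $\Prob(y_{new}\in\T(\Obs,x_{new}))\ge1-\epsilon$ for every law of the triples;
\item \emph{pessimistic} at level $\epsilon$ if $\Prob(S_{new}\subseteq\T(\Obs,x_{new}))\ge1-\epsilon$ for every $Q$.
\end{itemize}
Pessimistic predictors are valid. A trivial one is the \emph{coin flip}, which returns $\Y$ with probability $1-\epsilon$ and $\emptyset$ otherwise.

For a given $Q$, define the miss probabilities and the worst-case risk
\begin{equation}\label{eq:risk}
\psi(x,y):=\Prob\big(y\notin\T(\Obs,x)\big),\qquad
R_Q(\T):=\E_{(x,S)\sim Q}\max_{y\in S}\psi(x,y).
\end{equation}
The miscoverage of $\T$ is $\E\psi(x_{new},y_{new})\le R_Q(\T)$, with equality if the hidden label is a maximizer in \eqref{eq:risk}. Hence
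\begin{equation}\label{eq:char}
\T\text{ is valid at level }\alpha\iff R_Q(\T)\le\alpha\text{ for all }Q .
\end{equation}
The forward implication is Theorem~1 of \citet{cauchois2022}. Note that $R_Q$ averages over the sample before it maximizes over the candidates. Pessimism does this in the opposite order, and the difference is our subject.

\subsection{Conformal Prediction}

Inductive CP fits a nonconformity score $\sigma(x,y)$ on training data and chooses a threshold from $N$ calibration examples. Put $\kappa:=\lfloor\epsilon(N+1)\rfloor$. The pessimistic rule of \citet{javanmardi2023}, which we call \emph{max calibration}, returns $\{y:\sigma(x_{new},y)\le\lambda\}$, where $\lambda$ is the $\kappa$-th largest of the numbers
\[
\max_{y\in S_i}\sigma(x_i,y),\qquad i=1,\dots,N,
\]
and $\lambda=\infty$ if $\kappa=0$. They use $\sigma(x,y)=1-\hat f(x)_y$ for a probabilistic classifier $\hat f$. We also allow each instance to carry an independent variable $\xi$, uniform on $(0,1)$, which may enter the score or break ties. In all these cases the usual rank argument shows that max calibration is pessimistic at level $\epsilon$.

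\section{The Price of Pessimism}

We first explain why a lower bound for pessimistic predictors reaches well beyond max calibration.

\begin{lem}\label{lem:exch}
(a) A rule for choosing the threshold that is valid for every fixed score is pessimistic at the same level. (b) If $\T$ covers $y_{new}$ with probability at least $1-\epsilon$ whenever the $n+1$ triples are exchangeable, then some predictor that is pessimistic at level $\epsilon$ and uses $n$ examples has the same relative size as $\T$ at every $Q$.
\end{lem}
\begin{proof}
(a) Fix the score and let each hidden label be a candidate of largest score. Then $y_{new}$ is covered exactly when $S_{new}$ is.

(b) Randomly permuting the sample changes neither coverage nor size, so we may assume that $c(\Obs,x,y):=\Prob(y\in\T(\Obs,x)\mid\Obs)$ is symmetric in $\Obs$. Draw $n+1$ examples from $Q$. Let $y_i$ be the first minimizer over $S_i$ of $c(\Obs_{-i},x_i,\cdot)$, where $\Obs_{-i}$ consists of the other $n$ examples. The resulting triples are exchangeable, so $\E\min_{y\in S_{new}}c(\Obs,x_{new},y)\ge1-\epsilon$. The predictor $\{y:c(\Obs,x,y)\ge\xi\}$ has the required properties.
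\end{proof}

Any gain over pessimism must therefore use independence rather than just exchangeability. (For precise labels, these two assumptions are compared by \citealp{vovk2025}.) The next theorem limits the gain. Its classifier is a vote among prediction sets, a standard way of merging them \citep{gasparin2024}.

\begin{theorem}\label{thm:upper}
Fix $\alpha,\epsilon\in(0,1)$ and $\rho,\eta>0$. There are constants $C$ and $m_0$ such that the following holds whenever $K\ge m\ge m_0$. Let $\T$ use $n$ examples and be valid at level $\alpha$. Then one can learn a probabilistic classifier whose max calibration $\T'$ at level $\epsilon$, with ties broken at random, uses at most $\rho n\ln m$ examples in total and satisfies
\[
s_Q(\T')\le\Phi(\rho)+\eta+C\,s_Q(\T)\qquad\text{for all $m$-bounded }Q .
\]
If $\alpha e^{1/\rho}<\epsilon$, no tie-breaking is needed.
\end{theorem}
\begin{proof}
Choose $a\in(0,e^{-1/\rho})$ such that $\beta:=\min\{1,\alpha/a\}$ satisfies $(1-\epsilon/\beta)_+\le\Phi(\rho)+\eta/2$. If $\alpha e^{1/\rho}<\epsilon$, also require $\beta<\epsilon$. Let $\kl$ be the binary relative entropy. Since $\kl(1\|a)=\ln(1/a)>1/\rho$, there is a $t\in(0,1-a)$ with $\rho\kl(1-t\|a)>1$. Put $N:=\lceil\sqrt{\ln m}\,\rceil$ and $r:=\lfloor\rho\ln m\rfloor-N$, so that $rn+N\le\rho n\ln m$. Below, $o(1)$ refers to $m\to\infty$ and is uniform in $\T$, $Q$, $n$ and $K$.

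Run $\T$ on $r$ disjoint samples with independent seeds. Let $W(x)$ consist of the labels returned by more than $tr$ of the copies, and put $W(x):=\{1\}$ if there are none. Counting votes gives
\[
\E|W(x_{new})|\le1+K s_Q(\T)/t .
\]
Let $\hat f(x)$ be uniform on $W(x)$, and let $F$ be the number of calibration examples with $S_i\not\subseteq W(x_i)$.

By \eqref{eq:char} and Markov's inequality, the number of calibration examples with $\max_{y\in S_i}\psi(x_i,y)>a$ is binomial with success probability at most $\beta$. For any other example, the number of copies that miss a given candidate is binomial with success probability at most $a$. By the Chernoff bound and a union bound, such an example counts towards $F$ with probability at most $m\exp(-r\kl(1-t\|a))=o(1)$. Therefore
\begin{equation}\label{eq:F}
\E(F/N-\beta)_+=o(1).
\end{equation}

The labels outside $W(x_{new})$ have score $1$, which is the largest possible score and is shared by exactly $F$ calibration examples. After tie-breaking, the number of these examples ranked above the test instance is uniform on $\{0,\dots,F\}$. The labels outside $W(x_{new})$ are returned only if this number is at least $\kappa$. As $\kappa/N\to\epsilon$, \eqref{eq:F} gives
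\[
s_Q(\T')\le\frac{s_Q(\T)}{t}+\frac1K+\E\Big(1-\frac{\kappa}{F+1}\Big)_+
\le\frac{s_Q(\T)}{t}+\Big(1-\frac\epsilon\beta\Big)_++o(1).
\]
This proves the claim with $C=1/t$. Without tie-breaking, the labels outside $W(x_{new})$ are returned only if $F\ge\kappa$. By \eqref{eq:F}, this has probability $o(1)$ when $\beta<\epsilon$.
\end{proof}

Theorem~\ref{thm:upper} is informative when $s_Q(\T)$ is small. The following finite-sample bound has no factor $C$, so that a logarithmic amount of extra data suffices whatever the size of $\T$.

\begin{theorem}\label{thm:additive}
Let $\T$ use $n$ examples and be valid at level $\epsilon$. For all integers $r,N\ge1$, there is a randomized score whose max calibration $\T'$ at level $\epsilon$ uses $rn+N$ examples in total and satisfies, for all $m$-bounded $Q$,
\[
s_Q(\T')\le s_Q(\T)+\frac1\epsilon\bigg(\sqrt{\frac{\ln(m+1)}{2r}}+\frac1{\sqrt N}\bigg).
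\]
\end{theorem}
\begin{proof}
If $\kappa=0$, the bound exceeds one, so let $\kappa\ge1$. Train $r$ independent copies of $\T$, let $\hat\psi(x,y)$ be the fraction of them that miss $y$ at $x$, and use the score $\hat\psi(x,y)/\xi$. Put $M_i:=\max_{y\in S_i}\hat\psi(x_i,y)$. Then $\tau:=1/\lambda$ is the $\kappa$-th smallest of the numbers $\xi_i/M_i\in(0,\infty]$. Given the training and calibration steps, a label $y$ is returned at $x$ with probability at most $1-\hat\psi(x,y)+(1-\tau)_+$. Hence $s_Q(\T')\le s_Q(\T)+\E(1-\tau)_+$.

Let $R:=\max\{\epsilon,\E[M_1\mid\text{training}]\}$. The inequality $(1-uv)_+\le(1-u)_++(1-v)_+$ for $u,v\ge0$, applied with $u=\epsilon/R$ and $v=R\tau/\epsilon$, yields
\[
\epsilon(1-\tau)_+\le(R-\epsilon)+(\epsilon-R\tau)_+ .
\]
By \eqref{eq:char}, the first term has expectation at most $\E\max_{y\in S}(\hat\psi(x,y)-\psi(x,y))_+$. Given $(x,S)$, this is a maximum of at most $m+1$ centered sub-Gaussian variables with variance proxy $1/(4r)$. Its expectation is thus at most $\sqrt{\ln(m+1)/(2r)}$.

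For the second term, note that $\Prob(R\xi_i/M_i\le u\mid\text{training})\le u$. So $R\tau$ stochastically dominates the $\kappa$-th smallest of $N$ independent uniform variables. The latter has mean at least $\epsilon-1/(N+1)$ and standard deviation at most $1/(2\sqrt N)$. Therefore $\E(\epsilon-R\tau)_+\le1/\sqrt N$.
\end{proof}

We now construct a valid predictor that need not be pessimistic. Pooled calibration measures how often an average candidate is missed. By \eqref{eq:risk}, this is the right quantity when the candidates of an example have equal miss probabilities. That condition does not involve the hidden labels, and it can be checked by comparing two independent fits.

Fix an integer $m$ and a partition of $\X$ into countably many cells, and let $g(x)$ be the cell of $x$. Call an example \emph{small} if $|S|\le m$. The \emph{items} of a small example are the pairs $(g(x),y)$ with $y\in S$; other examples have no items. Split the sample into $L$ training blocks of size $h$ and $N$ calibration examples. Let $I_l(x,y)$ be the indicator that $(g(x),y)$ is not an item of any example in block $l$. These indicators are independent across blocks, and we denote their mean by $b(x,y)$.

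Take $L=2$, and let $U(x):=\{y:I_1(x,y)I_2(x,y)=0\}$ be the set of labels seen in the cell of $x$. For a small example, write $\av{u}:=|S|^{-1}\sum_{y\in S}u(x,y)$. Given $\gamma\in(0,1)$, define
\begin{equation}\label{eq:Z}
Z(x,S):=\av{I_1I_2}+\gamma+\frac{|S|}{\gamma}\Big(\av{I_1I_2}-\av{I_1}\av{I_2}\Big),
\end{equation}
and put $Z:=1$ for other examples. The first term is the pooled miss rate of $U$. The last is a collision statistic of the kind used in uniformity testing \citep{goldreich2000}. With $\bar Z$ the average of $Z$ over the calibration examples, \emph{guarded pooling} returns
\[
\Tp(\Obs,x):=\begin{cases}U(x)&\text{if }\bar Z\le\alpha-\gamma,\\ \Y&\text{otherwise.}\end{cases}
\]
Releasing a set only after a test follows \citet{angelopoulos2021}. Here, however, the test concerns the learning algorithm rather than one fitted model.

\begin{theorem}\label{thm:pool}
Suppose that $\delta:=9m^2\gamma^{-4}(1/N+16m^2/h)\le\alpha$.
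\begin{itemize}
\item[(a)] $\Tp$ is valid at level $\alpha$. Moreover, for every law of the triples, its miscoverage conditional on the sample is at most $\alpha+\gamma$ with probability at least $1-\delta$.
\item[(b)] Let $V(x,S):=\sum_{y\in S}(b(x,y)-\av b)^2$. If $Q$ is $m$-bounded and $\E[\av{b^2}+V/\gamma]\le\alpha-3\gamma$, then $\Tp=U$ with probability at least $1-\delta$.
\end{itemize}
\end{theorem}
\begin{proof}
The miss probability of $U$ is $b^2$. For a small example, independence of the two blocks gives $\E[Z\mid x,S]=\av{b^2}+\gamma+V/\gamma$. Since $\max_{y\in S}b-\av b\le\sqrt V$ and $b\le1$,
\[
\max_{y\in S}b(x,y)^2\le\av b^2+2\sqrt V\le\av{b^2}+\gamma+V/\gamma .
\]
Hence $R_Q(U)\le\E\bar Z$ for every $Q$. As $|Z|\le3m/\gamma$, Lemma~\ref{lem:var} and Chebyshev's inequality give
\begin{equation}\label{eq:cheb}
\Prob\big(|\bar Z-\E\bar Z|\ge\gamma\big)\le\delta .
\end{equation}

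(a) If $\E\bar Z>\alpha$, then $\Tp=\Y$ with probability at least $1-\delta$, and both claims follow. Otherwise $R_Q(\Tp)\le R_Q(U)\le\alpha$, because $\Tp\supseteq U$. For the conditional claim in this case, put $Z'(x,S):=\sum_{y\in S}\Prob(y\mid x,S)I_1(x,y)I_2(x,y)$ for small examples and $Z':=1$ for the others. The conditional miscoverage is at most $\E[Z'\mid\text{training}]$. This variable has mean at most $\E\bar Z\le\alpha$ and, by Lemma~\ref{lem:var}, variance at most $16m^2/h\le\delta\gamma^2$. Chebyshev's inequality gives the claim.

(b) Here $\E\bar Z\le\alpha-2\gamma$, so the claim follows from \eqref{eq:cheb}.
\end{proof}

Part (a) holds for all laws, $m$-bounded or not. Its second claim shows that the method does not buy small sets by failing badly on some samples.

Guarded pooling is all that our lower bound needs. It is conservative when $V$ is large, but with more blocks one can calibrate at the risk \eqref{eq:risk} itself, for every $m$-bounded law. Consider the nested sets
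\[
U_j(x):=\Big\{y:\sum_{l=1}^LI_l(x,y)<j\Big\},\qquad j=0,\dots,L+1 .
\]

\begin{theorem}\label{thm:general}
Fix $m$ and $0<\gamma<\alpha/5$. For all sufficiently large $L$, and all $h,N$ above a bound depending only on $m,\gamma,L$, there is a data-dependent index $\hat\jmath$ with two properties. The predictor $U_{\hat\jmath}$ is valid at level $\alpha$. For every $m$-bounded $Q$, with probability at least $1-\gamma$,
\[
\hat\jmath\le\min\{j:R_Q(U_j)\le\alpha-5\gamma\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:poly}. The sample sizes it requires are large, but they depend neither on the number of labels nor on the number of cells.

\section{Hard Examples}

We now show that Theorem~\ref{thm:upper} is sharp. Throughout this section, $K\to\infty$ and $m/K\to0$, where $m\ge2$ is either fixed or growing.

\subsection{Distributions}

Fix $a\in(0,1)$ and $\theta\in(0,1)$ with $\theta a<\alpha$. Put $k:=\lfloor\sqrt{mK}\rfloor$ and $d:=m^5$, so that $k/m\to\infty$ and $k/K\to0$. Let $x$ be uniform on $\X=\{1,\dots,d\}$. Each instance has an unknown \emph{confusion set} $A_x\subseteq\{2,\dots,K\}$ of size $k$. With probability $\theta$, the example is \emph{ambiguous}, and $S$ is a uniform $m$-subset of $A_x$. Otherwise $S=\{1\}$. Call this law $Q_A$. For fixed $m$, all arguments below also work with $d=1$, that is, without features.

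We write $\bar s(\T)$ for the average of $s_{Q_A}(\T)$ over independent uniform choices of the sets $A_x$. A lower bound on $\bar s$ holds a fortiori for the worst $A$. It cannot hold for each $A$ separately, because a predictor may have one particular $A$ built in.

\subsection{Predictors}

We run guarded pooling with one cell per instance and
\[
\gamma:=\frac{\alpha-\theta a}{4},\qquad
h:=\Big\lceil\frac{kd\ln(1/a)}{2\theta m}\Big\rceil,\qquad
N:=\lceil m\sqrt h\,\rceil .
\]
Since $h/m^4\to\infty$, its sample size is
\begin{equation}\label{eq:n}
n=2h+N=(1+o(1))\,\frac{kd\ln(1/a)}{\theta m}.
\end{equation}

\begin{lem}\label{lem:easy}
For large $K$, $\Tp$ is valid at level $\alpha$, and $\max_As_{Q_A}(\Tp)\to0$.
\end{lem}
\begin{proof}
We have $\delta\to0$, so Theorem~\ref{thm:pool}(a) gives validity. All candidates of an ambiguous example have $b^2=(1-\theta m/(kd))^{2h}\le a$. Label $1$ has $b^2=(1-(1-\theta)/d)^{2h}\to0$, as $h/d\to\infty$. Thus $V=0$, and $\E\av{b^2}\le\theta a+o(1)\le\alpha-3\gamma$ for large $K$. By Theorem~\ref{thm:pool}(b), $s_{Q_A}(\Tp)\le(k+1)/K+\delta$.
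\end{proof}

A pessimistic competitor has a harder task. If even one candidate has not been seen at $x_{new}$, the data do not reveal which unseen label it is.

\begin{lem}\label{lem:hard}
Let $\T'$ cover $S_{new}$ with probability at least $1-\epsilon$ under every $Q_A$. Let $w$ be the fraction of $A_{x_{new}}$ that occurs in no candidate set observed at $x_{new}$ in the sample of $\T'$. Then, for every $\pi\in(0,1)$,
\[
\bar s(\T')\ge1-\frac{\epsilon}{\theta\pi}-\frac{k+1}{K}-\Prob\big(1-(1-w)^m<\pi\big).
\]
\end{lem}
\begin{proof}
Draw $A$ at random, and condition on the sample, the seed and $x_{new}$. This fixes the output $\T'$ and the $u=k(1-w)$ labels of $\{2,\dots,K\}$ seen at $x_{new}$. All $k$-sets containing these labels have the same likelihood. So the rest of $A_{x_{new}}$ is a uniform $(k-u)$-subset of the $K-1-u$ unseen labels of $\{2,\dots,K\}$.

The set $S_{new}$ contains an unseen label with conditional probability
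\[
\theta\Big(1-\tbinom um\big/\tbinom km\Big)\ge\theta\big(1-(1-w)^m\big).
\]
On that event, choose one of its unseen labels at random. By symmetry, this label is uniform on all $K-1-u$ unseen labels. It therefore lies outside $\T'$ with probability at least $\zeta:=(1-(|\T'|+k+1)/K)_+$. Taking expectations and using $\zeta\le1$,
\[
\epsilon\ge\theta\,\E\big[(1-(1-w)^m)\zeta\big]\ge\theta\pi\Big(\E\zeta-\Prob\big(1-(1-w)^m<\pi\big)\Big).
\]
Finally, $\E\zeta\ge1-\bar s(\T')-(k+1)/K$.
\end{proof}

It remains to estimate $w$, which is a coupon collector computation.

\begin{lem}\label{lem:coupon}
Let $\T'$ use $\lfloor rn\rfloor$ examples. If $m$ and $r>0$ are fixed, then $w\to a^r$ in probability. If $m\to\infty$, $r=\rho\ln m$ and $a>e^{-1/\rho}$, then $mw\to\infty$ in probability.
\end{lem}
\begin{proof}
The number $J$ of ambiguous examples at $x_{new}$ is binomial. By \eqref{eq:n}, its mean is $(1+o(1))\,r\ln(1/a)\,k/m\to\infty$, so $J/\E J\to1$ in probability. Given $A$, $x_{new}$ and $J$, each label of $A_{x_{new}}$ is unseen with probability
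\[
\bar w:=(1-m/k)^J=a^{r(1+o_P(1))}.
\]
Two distinct labels are both unseen with probability $\big(\frac{(k-m)(k-m-1)}{k(k-1)}\big)^J\le\bar w^2$, so $\Var(w\mid J)\le\bar w/k$. In the first case $\bar w\to a^r$. In the second, $m\bar w=m^{1-\rho\ln(1/a)+o_P(1)}\to\infty$. In both cases $k\bar w\to\infty$ in probability, and Chebyshev's inequality gives $w/\bar w\to1$ in probability.
\end{proof}

\subsection{Results}

\begin{theorem}\label{thm:lower}
Fix $\alpha,\epsilon\in(0,1)$ and $\rho,\eta>0$, and let $m\to\infty$ and $K/m\to\infty$. For suitable $a$ and $\theta$, guarded pooling with $n$ examples is eventually valid at level $\alpha$ and has $\max_As_{Q_A}(\Tp)\to0$, whereas all predictors $\T'$ that are pessimistic at level $\epsilon$ and use at most $\rho n\ln m$ examples satisfy
\[
\bar s(\T')\ge\Phi(\rho)-\eta-o(1).
\]
\end{theorem}
\begin{proof}
Choose $\theta<\min\{1,\alpha e^{1/\rho}\}$ with $(1-\epsilon/\theta)_+\ge\Phi(\rho)-\eta$, and then $a$ with $e^{-1/\rho}<a<\min\{1,\alpha/\theta\}$. The first claim is Lemma~\ref{lem:easy}. Since a predictor may ignore data, we can assume that $\T'$ uses $\lfloor\rho n\ln m\rfloor$ examples. By Lemma~\ref{lem:coupon}, $(1-w)^m\to0$ in probability. Lemma~\ref{lem:hard} then gives $\bar s(\T')\ge1-\epsilon/(\theta\pi)-o(1)$ for every $\pi<1$. Let $\pi\to1$ and use $\bar s\ge0$.
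\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} match for all $\alpha$, $\epsilon$ and $\rho$. The curve \eqref{eq:phi} has three consequences.
\begin{itemize}
\item For $\rho\le1/\ln(1/\alpha)$ we have $\Phi(\rho)=1-\epsilon$. Even with $\ln m/\ln(1/\alpha)$ times as much data as guarded pooling, no pessimistic predictor is asymptotically better than the coin flip.
\item For $\alpha<\epsilon$, the worst-case factor in data that pessimism needs to reach a vanishing relative size is $(1+o(1))\ln m/\ln(\epsilon/\alpha)$. Above it, the unmodified rule of \citet{javanmardi2023} suffices, given a suitable classifier.
\item For $\alpha=\epsilon$ we have $\Phi(\rho)=1-\max\{\epsilon,e^{-1/\rho}\}>0$ for every $\rho$. In particular, the $\ln m$ in Theorem~\ref{thm:additive} cannot be replaced by anything of smaller order.
\end{itemize}
Since $K/m$ may grow arbitrarily slowly, these statements also hold with $\ln K$ in place of $\ln m$ when candidate sets are unrestricted. By Lemma~\ref{lem:exch}, the lower bound covers every method that is valid under exchangeability, including transductive ones.

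The real datasets studied by \citet{javanmardi2023} have about two or three candidates per example. The gap is present at these sizes too.

\begin{theorem}\label{thm:fixed}
Fix $m\ge2$, $\alpha=\epsilon\in(0,1)$, $a\in[\epsilon,1)$ and $r,\eta>0$, and let $K\to\infty$. For suitable $\theta$, guarded pooling with $n$ examples is eventually valid at level $\epsilon$ and has $\max_As_{Q_A}(\Tp)\to0$, whereas all predictors $\T'$ that are pessimistic at level $\epsilon$ and use at most $rn$ examples satisfy
\begin{equation}\label{eq:fixed}
\bar s(\T')\ge1-\frac{a}{1-(1-a^r)^m}-\eta-o(1).
\end{equation}
\end{theorem}
\begin{proof}
Take $\theta<\epsilon/a$, so that Lemma~\ref{lem:easy} applies. By Lemmas~\ref{lem:hard} and~\ref{lem:coupon}, $\bar s(\T')\ge1-\epsilon/(\theta\pi)-o(1)$ for every $\pi<1-(1-a^r)^m$. Choose $\theta$ and $\pi$ close enough to their upper bounds.
\end{proof}

As $a\to1$ we have $(1-a^r)^m=o(1-a)$, so the main term of \eqref{eq:fixed} can be made positive for every $r$. Even for pairs, no constant factor in data closes the gap completely.

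For $r=1$ the bound is nearly sharp among predictors that cover $S_{new}$ under all $m$-bounded laws, a class to which Lemma~\ref{lem:hard} also applies. Indeed, if $\T$ is valid at level $\epsilon$, then \eqref{eq:char} and a union bound give $\Prob(S_{new}\not\subseteq\T)\le m\epsilon$. Returning $\T$ with probability $1/m$ and $\Y$ otherwise restores the level $\epsilon$ and adds at most $1-1/m$ to the relative size. Table~\ref{tab:values} compares the two bounds.

\begin{table}[ht]
\centering
\caption{Limiting fraction of labels needed to cover the candidate set at $\epsilon=0.1$, on problems where guarded pooling returns a vanishing fraction. Lower bounds are values of \eqref{eq:fixed}, rounded down.}
\label{tab:values}
\begin{tabular}{lccc}
\toprule
 & $m=2$ & $m=3$ & $m=7$\\
\midrule
Same sample size, lower bound ($a=0.1$) & 0.47 & 0.63 & 0.80\\
Same sample size, upper bound $1-1/m$ & 0.50 & 0.67 & 0.86\\
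Double sample size, lower bound ($a=0.82,\ 0.66,\ 0.43$) & 0.08 & 0.19 & 0.43\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Covering a hidden label is easier than covering its candidate set, even when nothing is known about how the candidates arise. The reason is that, for i.i.d.\ data, the hidden label cannot depend on which labels the training sample happened to miss. We have shown that this is worth a factor of order $\ln m$ in data in the worst case, with the exact trade-off given by \eqref{eq:phi}. Pooled calibration attains this gain once it is guarded by a test, and no valid method gains more.

Our examples are worst-case constructions with many labels, and we make no claim about the gain on benchmark data. The guard is proved valid for learners that count labels within cells; other learners would need a substitute for Lemma~\ref{lem:var}. One quantitative question also remains. If the relative size of the valid predictor does not vanish and $\alpha=\epsilon$, our bounds place the worst-case excess size of pessimism between the orders $1/\rho$ and $1/\sqrt\rho$ for large $\rho$. We do not know its exact order.

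\appendix
\section{A Variance Bound}

\begin{lem}\label{lem:var}
Take $L$ training blocks of size $h$ and $N$ calibration examples. For small examples, let $Z(x,S)$ be a function of $(x,S)$ and of the indicators $I_l(x,y)$ with $l\le L$ and $y\in S$. For other examples, let $Z=1$. Suppose that $|Z|\le\Lambda$, and put $\mu:=\E[Z\mid\text{training}]$. Then, for every $Q$,
\[
\Var\mu\le\frac{8L\Lambda^2m^2}{h},\qquad
\Var\bar Z\le\Lambda^2\Big(\frac1N+\frac{8Lm^2}{h}\Big).
\]
\end{lem}
\begin{proof}
Let $p_v$ be the probability that $v$ is an item of a random example, so that $\sum_vp_v\le m$. Let $\mu_i$ be the value of $\mu$ when training example $i$ is deleted. The Efron--Stein inequality \citep[Theorem~3.1]{boucheron2013} gives $\Var\mu\le\sum_i\E(\mu-\mu_i)^2$.

Let $B_i$ be the set of items of example $i$ that occur in no other example of its block. Deleting example $i$ changes $Z(x,S)$ only if $(x,S)$ has an item in $B_i$, so $|\mu-\mu_i|\le2\Lambda\sum_{v\in B_i}p_v$. We have $|B_i|\le m$ and $\Prob(v\in B_i)=p_v(1-p_v)^{h-1}$. By the Cauchy--Schwarz inequality,
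\[
\E(\mu-\mu_i)^2\le4\Lambda^2m\sum_vp_v^3(1-p_v)^{h-1}\le\frac{8\Lambda^2m^2}{h^2},
\]
where the last step uses $\binom{h+1}{2}p^2(1-p)^{h-1}\le1$. Summing over the $Lh$ training examples proves the first bound. The second follows from $\Var(\bar Z\mid\text{training})\le\Lambda^2/N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:poly}

We approximate the risk by a polynomial and estimate the polynomial without bias, a classical device in functional estimation \citep{lepski1999,wu2019}.

The miss probability of $U_j$ is $G_j(b(x,y))$, where $G_j(q):=\Prob(H\ge j)$ for $H\sim\operatorname{Bin}(L,q)$. By the Cauchy--Schwarz inequality,
\[
|G_j'(q)|=\frac{|\operatorname{Cov}(\mathbf 1\{H\ge j\},H)|}{q(1-q)}\le\frac12\sqrt{\frac{L}{q(1-q)}} .
\]
Substitute $q_i=(1-\cos\varphi_i)/2$, so that $|dq_i/d\varphi_i|=\sqrt{q_i(1-q_i)}$. For $s\le m$, the function $\max_{i\le s}G_j(q_i)$ is then even, $2\pi$-periodic and $(\sqrt L/2)$-Lipschitz in each $\varphi_i$. Convolve it in each variable with the Fej\'er kernel of degree $D:=\lfloor L/m\rfloor$. This kernel is an even trigonometric polynomial and a probability density on $[-\pi,\pi]$, with first absolute moment $O(\ln D/D)$. The result is a polynomial $P_{j,s}(q_1,\dots,q_s)$ of degree at most $D$ in each variable, and
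\[
\sup_{q\in[0,1]^s}\Big|P_{j,s}(q)-\max_{i\le s}G_j(q_i)\Big|=O\Big(\frac{m\sqrt L\,\ln D}{D}\Big).
\]
For large $L$, this error is at most $\gamma$ for all $j$ and $s$.

Consider a small example with candidates $y_1<\dots<y_s$. Assign $D$ blocks to each candidate, with no block used twice. Obtain $Z_j(x,S)$ from $P_{j,s}$ by replacing each power $q_i^\nu$ with the product of $I_l(x,y_i)$ over the first $\nu$ blocks assigned to $y_i$. Since the blocks are independent,
\[
\E[Z_j\mid x,S]=P_{j,s}\big(b(x,y_1),\dots,b(x,y_s)\big).
\]
Put $Z_j:=1$ for other examples. Then $\E\bar Z_j\ge R_Q(U_j)-\gamma$ for every $Q$, and $\E\bar Z_j\le R_Q(U_j)+\gamma$ if $Q$ is $m$-bounded. Each $|Z_j|$ is bounded by a constant depending only on $m$ and $L$. By Lemma~\ref{lem:var}, Chebyshev's inequality and a union bound, the event
\[
\Omega:=\Big\{\max_{j\le L}|\bar Z_j-\E\bar Z_j|\le\gamma\Big\}
\]
has probability at least $1-\gamma$ once $h$ and $N$ exceed a bound depending only on $m,\gamma,L$.

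Let $\hat\jmath$ be the least $j\le L$ with $\bar Z_j\le\alpha-3\gamma$, or $L+1$ if there is none. Let $j^*$ be the least $j$ with $R_Q(U_j)\le\alpha-\gamma$, which exists because $U_{L+1}=\Y$. On $\Omega$ we have $\hat\jmath\ge j^*$, and so $U_{\hat\jmath}\supseteq U_{j^*}$. The miscoverage of $U_{\hat\jmath}$ is therefore at most $R_Q(U_{j^*})+\gamma\le\alpha$. Finally, if $Q$ is $m$-bounded, then on $\Omega$ every $j\le L$ with $R_Q(U_j)\le\alpha-5\gamma$ satisfies $\bar Z_j\le\alpha-3\gamma$. This gives the stated bound on $\hat\jmath$. \qed

\end{document}
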